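# Homogeneous Weights in One Pass: The Streaming Threshold of the Partial Cover Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *partial cover* problem, the vertices of a hypergraph have weights and its edges have lengths. We seek a cheapest vertex set that meets edges of total length at least $\widehat\ell$. Bar-Yehuda gave a $\Delta$-approximation when every edge has at most $\Delta\ge2$ vertices. We ask what can be achieved when the $n$ vertices and their weights are known in advance, but the edges arrive in a stream and can be read only once.

For fixed $\Delta\ge 2$ and $\epsilon>0$, and polynomially bounded integer weights and total length, we give a randomized one-pass algorithm that stores $O(n\log^3 n)$ words. For any $\widehat\ell$ named after the pass, it finds in polynomial time, with high probability, a set that covers the **full** length $\widehat\ell$ and costs at most $(1+\epsilon)\Delta$ times the optimum for that $\widehat\ell$.

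We also prove that the factor $\Delta$ cannot be lowered. A one-pass $(\Delta-\epsilon)$-approximation needs $n^{1+\Omega(1/\log\log n)}$ bits on streams in which edges may repeat. This holds with unlimited computation, with unit weights, and when all edges must be covered.

The algorithm builds, during the pass, a homogeneous weight function under which every set is good up to a small error, whether or not it is minimal.

**Keywords:** Approximation Algorithm, Streaming, Local Ratio, Partial Covering, Vertex Cover, Set Cover, Space Lower Bound.

## 1 Introduction

### 1.1 Definitions and Notations

Let $H=(V,E)$ be a hypergraph with $n$ vertices, in which every edge is nonempty and has at most $\Delta$ vertices. Edges may repeat. Unless we say otherwise, $\Delta\ge2$. The weights are $\omega:V\to\{1,\dots,W\}$, and the lengths $\ell(e)$ are positive integers with sum at most $L$. Functions on vertices or edges are extended to sets by summation. For $X,Y\subseteq V$ define:

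- $f(Y)=\sum_{e:\,e\cap Y\ne\emptyset}\ell(e)$, the length covered by $Y$.
- $f(Y\mid X)=f(X\cup Y)-f(X)$, the length covered by $Y$ and missed by $X$.

For an integer $1\le\widehat\ell\le\ell(E)$, a set $Y$ is an *$\widehat\ell$-cover* if $f(Y)\ge\widehat\ell$. We write $\mathrm{OPT}(\widehat\ell)$ for the least weight of an $\widehat\ell$-cover. Vertices of weight zero could also be allowed: take them at the outset, and count and discard the edges that meet them.

A *one-pass algorithm* knows $V,\omega,\Delta$ and $L$. It receives the pairs $(e,\ell(e))$ one by one, in an arbitrary order that does not depend on its random choices. There are no deletions. The answer is computed from the memory contents at the end of the stream.

For $0<\epsilon\le1$ put $K=nWL\Delta\lceil1/\epsilon\rceil$. A *word* has $O(\log K)$ bits.

### 1.2 Some History of the Partial Cover Problem

The case $\widehat\ell=\ell(E)$ is Set Cover, and for graphs it is Vertex Cover. The $\Delta$-approximation of Bar-Yehuda and Even [4] for this case looks at each edge once and keeps one number per vertex. It is therefore already a one-pass algorithm.

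For general $\widehat\ell$, Bshouty and Burroughs [7] obtained ratio 2 on graphs with unit lengths. Bar-Yehuda then proved the following result, which we use as a subroutine.

**Fact 1 ([3]).** *There is a polynomial-time algorithm **Cover** with the following guarantee. Given a hypergraph with edges of size at most $\Delta$, where $\Delta\ge2$, nonnegative weights and lengths, and an attainable threshold, it returns a partial cover of weight at most $\Delta$ times the optimum.*

Its proof repeatedly subtracts a *homogeneous* weight function, that is, one proportional to the truncated degrees. Under such a function every minimal cover is a $\Delta$-approximation.

Gandhi, Khuller and Srinivasan [13] gave a primal-dual treatment of partial cover that guesses the heaviest vertex of an optimal solution. Könemann, Parekh and Segev [17] reduced partial cover to a version with penalties, at the cost of a factor $4/3+\epsilon$. Mestre [19] showed that black-box reductions of this kind must lose $4/3$.

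In polynomial time, the ratio $\Delta$ is optimal under the Unique Games Conjecture [16]. For $\Delta=2$, NP-hardness was recently announced [20]. These results do not constrain a streaming algorithm that has unlimited time.

### 1.3 Covering Problems in a Stream

The streaming results on partial covering that we know of relax the problem. Emek and Rosén [11] and Chakrabarti and Wirth [8] study a model in which the covering objects arrive, and compare their partial cover with the best *complete* cover. Bateni, Esfandiari and Mirrokni [6] and McGregor and Vu [18] give small sketches that preserve coverage *approximately*. Approximate coverage does not suffice here, since $\mathrm{OPT}(\widehat\ell)$ can exceed $\mathrm{OPT}(\widehat\ell-1)$ by any factor. We know of no earlier one-pass algorithm with $n\,\mathrm{polylog}\,n$ memory that meets the threshold and has a constant ratio for the weighted problem, even on graphs.

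One-pass lower bounds have been studied mostly for matchings, by Goel, Kapralov and Khanna [14], Kapralov [15], and Assadi, Jiang and Xiang [1], among others. Derakhshan, Ghafari and Rajaraman [10] studied Vertex Cover in one-way communication. They showed that any fixed number of parties can beat ratio 2 with short messages.

### 1.4 Our Results

**Theorem A.** *Let $\Delta\ge2$ and $0<\epsilon\le1$. In the model of Section 1.1 there is a randomized one-pass algorithm that uses $O(n(\Delta/\epsilon)^6\log^3K)$ words and has the following property with probability at least $1-1/n$. For every $\widehat\ell\in\{1,\dots,\ell(E)\}$, it computes from its memory an $\widehat\ell$-cover of weight at most $(1+\epsilon)\Delta\cdot\mathrm{OPT}(\widehat\ell)$, in time polynomial in $n,\Delta,1/\epsilon$ and $\log K$.*

**Theorem B.** *Fix $\Delta\ge2$ and $0<\epsilon\le1$. Suppose that a one-pass algorithm, given unit weights and any stream of at most $n^2$ edges of size at most $\Delta$ (repetitions allowed), returns a $(\Delta-\epsilon)$-approximate cover of all edges with probability at least $2/3$. Then it uses $n^{1+\Omega(1/\log\log n)}$ bits, regardless of its running time.*

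The case $\Delta=2$ of Theorem B lies close to the active line of work on matchings mentioned above, and we make no priority claim for that case.

When $\Delta=1$ the problem is Min-Knapsack. One counter per vertex then records the whole instance, and the usual approximation scheme gives ratio $1+\epsilon$. Bar-Yehuda [3] suggested that $\Delta$ ought to be the right ratio for every $\Delta\ge1$. In one pass with near-linear memory, it is exactly the infimum of the achievable ratios.

### 1.5 Overview

Algorithm **Cover** needs exact values of $f$, both to know when to stop and to make its solution minimal. A small memory cannot supply them. In a simple graph with unit lengths, $f(\{u\})+f(\{v\})-f(\{u,v\})$ tells whether $uv$ is an edge, so recording $f$ takes $\Omega(n^2)$ bits.

We get around this by considering the largest length $\sigma$ that a cheap addition to an optimal solution can gain. This quantity has two uses. Errors well below $\sigma$ can be repaired cheaply. Also, no set of moderate weight covers much more than $\sigma$ beyond what the optimal solution covers. If length is priced low enough, such an excess costs almost nothing, and minimality is no longer needed.

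Section 2 develops this idea. Section 3 adds sampling and proves Theorem A. Section 4, which can be read on its own, proves Theorem B.

## 2 A Homogeneous Weight Function Built in One Pass

Throughout Sections 2 and 3 let

$$\beta=\frac1{8\lceil1/\epsilon\rceil},\qquad \gamma=\frac{\beta^2}{2\Delta},\qquad \kappa=\frac{\gamma}{10\Delta}.$$

A *run* has three parameters: a budget $B$, a weight limit $w$, and a price $\lambda>0$. It works on $V_w=\{v:\omega(v)\le w\}$. It replaces each edge by its intersection with $V_w$, and ignores the edge if that intersection is empty. This does not change $f$ on subsets of $V_w$.

The run keeps residual weights $\rho(v)$, initially $\omega(v)$, and a counter $S$, initially 0. At some moment it may *commit* to one vertex. An arriving edge $e$ makes the *payment*

$$y_e=\begin{cases}0&\text{if the run has already committed to a vertex of } e,\\ \min\{\lambda\ell(e),\ \min_{v\in e}\rho(v)\}&\text{otherwise.}\end{cases}$$

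The run subtracts $y_e$ from $\rho(v)$ for every $v\in e$, and adds $\ell(e)-y_e/\lambda$ to $S$. Apart from the commitment, this is the standard local-ratio step for covering with penalties [4, 5].

At the end of the stream define:

- $\delta(v)=\sum_{e\ni v}y_e$, so that $\omega=\delta+\rho$ on $V_w$, with $\delta,\rho\ge0$.
- $g(Y)=\sum_{e:\,e\cap Y\neq\emptyset}y_e$ and $g(Y\mid X)=g(X\cup Y)-g(X)$.
- $C=\{v\in V_w:\rho(v)=0\}$, together with the committed vertex if there is one.

Thus $\delta$ is the degree function of the hypergraph with lengths $y_e$. It is a homogeneous weight function, without truncation.

**Lemma 1.** *In every run, for all $X,Y\subseteq V_w$:*

*(a) $g(Y)\le\delta(Y)\le\Delta\, g(Y)$.*

*(b) $g(Y\mid X)\le\lambda f(Y\mid X)$.*

*(c) If $C\subseteq Y$, then $f(Y)=S+g(Y)/\lambda$.*

**Proof.** An edge meeting $Y$ is counted between 1 and $\Delta$ times in $\delta(Y)$, which gives (a). Part (b) follows from $y_e\le\lambda\ell(e)$.

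If $y_e<\lambda\ell(e)$, then $e$ contains the committed vertex, or a vertex whose residual weight is zero once $e$ has been processed. So every edge that contributes to $S$ meets $C$. Summing $\ell(e)=(\ell(e)-y_e/\lambda)+y_e/\lambda$ over the edges that meet $Y$ gives (c). □

We now single out the parameters that suit a given threshold $\widehat\ell$. They are used only in the analysis, since the algorithm tries all possibilities.

Let $O$ be an optimal $\widehat\ell$-cover and let $v^*$ be a heaviest vertex of $O$. Let $B$ be the power of two with $\omega(O)\le B<2\omega(O)$. Let $w$ be the least multiple of $\beta B$ that is at least $\omega(v^*)$. Since $1/\beta$ is an integer,

$$O\subseteq V_w,\qquad \beta B\le w\le B,\qquad w\le\omega(v^*)+\beta B. \tag{1}$$

Call $X\subseteq V_w$ *small* if $|X|\le1$ or $\omega(X)\le\beta B$. In both cases $\omega(X)\le w$. Let $X^*$ be a small set that maximizes $f(X\mid O)$, and put

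$$\sigma=\max\{1,f(X^*\mid O)\},\qquad \lambda=\gamma B/2^{\lceil\log_2\sigma\rceil}.$$

Then $1\le\sigma\le L$, and

$$f(O\cup X^*)\ge\widehat\ell-1+\sigma,\qquad \gamma B/2<\lambda\sigma\le\gamma B. \tag{2}$$

A run with these values of $B,w,\lambda$ is called *tuned*.

**Lemma 2.** *In a tuned run, at most $2\Delta/\beta$ vertices have $\delta(v)\ge\beta B$.*

**Proof.** Let $\delta(v)\ge\beta B$. The set $\{v\}$ is small, so by Lemma 1(b) the edges that contain $v$ and miss $O$ pay at most $\lambda\sigma\le\beta B/2$ in total. Hence the edges that contain $v$ and meet $O$ pay at least $\beta B/2$. The sum of the latter quantity over all vertices is at most $\Delta g(O)\le\Delta\omega(O)\le\Delta B$. □

The next theorem takes the place of the statement in [3] that minimal covers are good. It applies to all sets.

**Theorem 2.1.** *In a tuned run, every $Y\subseteq V_w$ satisfies*

$$\delta(Y)\le\Delta\,\delta(O)+\beta\,\omega(Y)+\beta^2B/2.$$

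*Equivalently,*

$$(1-\beta)\,\omega(Y)\le\rho(Y)+\Delta\,\delta(O)+\beta^2B/2. \tag{3}$$

**Proof.** Split $Y$ into singletons, and keep merging two parts as long as some two have total weight at most $\beta B$. All the final parts are small, and at most one of them weighs $\beta B/2$ or less. Their number $k$ is therefore at most $2\omega(Y)/(\beta B)+1$. Now

$$\begin{array}{rcll}
\delta(Y)&\le&\Delta\,g(O)+\Delta\,g(Y\mid O)&\text{[Lemma 1(a)]}\\
&\le&\Delta\,\delta(O)+\Delta\lambda f(Y\mid O)&\text{[Lemma 1(a), (b)]}\\
&\le&\Delta\,\delta(O)+\Delta\lambda\sigma k&\text{[each part is small]}\\
&\le&\Delta\,\delta(O)+\Delta\gamma B\left(\frac{2\omega(Y)}{\beta B}+1\right)&\text{[by (2)]}\\
&=&\Delta\,\delta(O)+\beta\,\omega(Y)+\beta^2B/2&[\gamma=\beta^2/(2\Delta)].
\end{array}$$

Substituting $\delta(Y)=\omega(Y)-\rho(Y)$ gives (3). □

## 3 The $(1+\epsilon)\Delta$-approximation Algorithm

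By Lemma 1(c), the length covered by a superset of $C$ consists of the exactly known part $S$ and the part $g/\lambda$. The degrees under $g$ are bounded by the weights, and this lets us estimate $g$ from a small sample. The technique is ordinary importance sampling; see [2] for related additive sparsifiers.

Let $M=\lceil720\,\kappa^{-2}\ln K\rceil$, and let $\omega_{\min}(e)$ be the least weight of a vertex of $e$. If $y_e>0$, let $p_e$ be the least integer power of two that is at least $\min\{1,My_e/\omega_{\min}(e)\}$. The run stores $e$ independently with probability $p_e$, and gives it the length $y_e/p_e$. Let $\tilde g(Y)$ be the total length of the stored edges that meet $Y$.

**Lemma 3.** *Consider a run whose payments do not depend on the random choices. With probability at least $1-K^{-10}$, it stores at most $4Mn$ edges and*

$$|\tilde g(Y)-g(Y)|\le\kappa\,\omega(Y)\qquad\text{for all }Y\subseteq V_w. \tag{4}$$

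**Proof.** We use the following Chernoff bound. For $0<t\le1$, a sum of independent variables in $[0,b]$ with mean at most $\mu$ deviates from its mean by more than $t\mu$ with probability at most $2\exp(-t^2\mu/(3b))$.

The expected number of stored edges is at most

$$2M\sum_e \frac{y_e}{\omega_{\min}(e)}\le2M\sum_v\frac{\delta(v)}{\omega(v)}\le2Mn.$$

So more than $4Mn$ are stored with probability at most $2e^{-2Mn/3}\le2K^{-13}$.

Let $i\ge0$, and let $P\subseteq V_w$ be a nonempty set of vertices of weight at least $2^i$. Let $F(i,P)$ consist of the edges that meet $P$ but contain no vertex of $P$ of weight $2^{i+1}$ or more. These edges pay at most $\mu=2^{i+1}|P|$ in total. Those with $p_e=1$ cause no error, and each of the others has $y_e/p_e\le2^{i+1}/M$. Hence the stored length of $F(i,P)$ differs from its total payment by more than $\kappa\mu/4$ with probability at most

$$2\exp(-\kappa^2M|P|/48)\le2K^{-15|P|}.$$

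There are at most $K$ relevant values of $i$, and at most $K^k$ sets $P$ of size $k$. The probability that any of these deviations occurs is thus at most $4K^{-13}$. The two failure probabilities sum to at most $K^{-10}$, because $K\ge2$.

Suppose that no deviation occurs. Given $Y$, put $P_i=\{v\in Y:\omega(v)\ge2^i\}$. The sets $F(i,P_i)$ with $P_i\neq\emptyset$ partition the edges that meet $Y$. Therefore

$$|\tilde g(Y)-g(Y)|\le\frac\kappa4\sum_i2^{i+1}|P_i|=\frac\kappa4\sum_{v\in Y}\ \sum_{i\ge 0:\,2^i\le\omega(v)}2^{i+1}\le\kappa\,\omega(Y).\qquad\square$$

One difficulty remains. The set $X^*$, which absorbs the sampling error, may be a single vertex as heavy as $v^*$. We can afford it if $v^*$ is paid for once instead of $\Delta$ times. Offline, one would guess $v^*$ as in [13], but in a stream $n$ guesses would multiply the memory by $n$. Lemma 2 shows that few vertices ever receive a significant payment. So we open a guess for a vertex only when this is about to happen to it.

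The algorithm is given in Figure 1.

```
Algorithm Summarize
  for each B in {1, 2, 4, ..., 2^⌈log(nW)⌉},
           w in {βB, 2βB, ..., B},
           λ in {γB/2^i : 0 ≤ i ≤ ⌈log L⌉}
    start a main run with parameters B, w, λ   /* main runs never commit */
  for each arriving edge e
    for each main run, and each v whose total payment in that run
        would rise on e from below βB to at least βB
      if fewer than 2Δ/β copies of this run have been made
        copy the run with its sample, and commit the copy to v
    process and sample e in every run, copies included
    if some run has stored more than 4Mn edges, stop and report failure

Algorithm Answer(ℓ̂)
  for each run, and each A ⊆ V_w with |A| ≤ 2
    τ = λ(ℓ̂ − 1 − S) + γB/4
    ρ_A = 0 on C ∪ A, and ρ_A = ρ elsewhere
    if g̃(V_w) ≥ τ
      Z = Cover on the stored edges, with weights ρ_A and threshold τ
          /* Z = ∅ if τ ≤ 0 */
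      Y = C ∪ A ∪ Z
      if ω(Y) ≤ 2ΔB, accept Y
  return an accepted set of least weight
```

Figure 1: Algorithms **Summarize** and **Answer** (logarithms are to base 2)

The collection of runs and all their payments are determined by the stream alone. There are $O(\Delta\epsilon^{-2}\log^2K)$ runs. Crudely, their number is at most $nWL\beta^{-1}(1+2\Delta/\beta)\le K^9$. Hence, with probability at least $1-1/K\ge1-1/n$, the conclusion of Lemma 3 holds in all runs. We call this event *success*. It does not depend on $\widehat\ell$.

**Lemma 4.** *On success, every accepted set is an $\widehat\ell$-cover.*

**Proof.** An accepted set $Y$ has $\tilde g(Y)\ge\tau$ and $\kappa\,\omega(Y)\le2\kappa\Delta B=\gamma B/5$. By (4),

$$g(Y)\ge\tau-\gamma B/5>\lambda(\widehat\ell-1-S).$$

Since $C\subseteq Y$, Lemma 1(c) gives $f(Y)>\widehat\ell-1$. As $f(Y)$ is an integer, $f(Y)\ge\widehat\ell$. □

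**Theorem 3.1.** *On success, for every $\widehat\ell\in\{1,\dots,\ell(E)\}$, Algorithm **Answer** returns an $\widehat\ell$-cover of weight at most $(1+\epsilon)\Delta\cdot\mathrm{OPT}(\widehat\ell)$.*

**Proof.** By Lemma 4 it is enough to exhibit one accepted set of that weight. We use $O,v^*,X^*$ and $\sigma$ from Section 2, and write $O'=O\setminus\{v^*\}$.

*Step 1: choosing the run.* If $\delta(v^*)<\beta B$ in the tuned main run, we use that run. Otherwise, by Lemma 2, a copy committed to $v^*$ was made just before the payments at $v^*$ reached $\beta B$, and we use this copy. In both cases the run is tuned, $\delta(v^*)<\beta B$, and $\rho$ vanishes on $C\setminus\{v^*\}$.

Take $A=\{v^*\}\cup X^*$ if $|X^*|\le1$, and $A=\{v^*\}$ otherwise. By (1),

$$\rho(A)\le2\omega(v^*)+\beta B,\qquad\omega(X^*\setminus A)\le\beta B. \tag{5}$$

*Step 2: the stored instance has a cheap solution.* Let $Q=O\cup X^*\cup C$. Then $\rho(Q)\le\rho(O)+B$, so (3) gives

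$$(1-\beta)\,\omega(Q)\le\Delta\,\omega(O)+B+\beta^2B/2.$$

Since $\omega(O)\le B$, $\beta\le1/8$ and $\Delta\ge2$, this implies $\omega(Q)\le2\Delta B$. Consequently,

$$\begin{array}{rcll}
\tilde g(Q)&\ge&g(Q)-\gamma B/5&\text{[by (4)]}\\
&=&\lambda(f(Q)-S)-\gamma B/5&\text{[Lemma 1(c)]}\\
&\ge&\lambda(\widehat\ell-1-S)+\gamma B/2-\gamma B/5&\text{[by (2)]}\\
&\ge&\tau.&
\end{array}$$

So **Cover** is called for this run and this $A$, and $Q$ is feasible for the call. By Fact 1 and (5), its output $Z$ satisfies

$$\rho_A(Z)\le\Delta\,\rho_A(Q)\le\Delta\,\rho(O')+\Delta\beta B. \tag{6}$$

*Step 3: the weight of $Y=C\cup A\cup Z$.* Since $\rho$ vanishes on $C\setminus A$, we have $\rho(Y)\le\rho(A)+\rho_A(Z)$. Hence

$$\begin{array}{rcll}
(1-\beta)\,\omega(Y)&\le&\rho(A)+\rho_A(Z)+\Delta\,\delta(O')+\Delta\beta B+\beta^2B/2&\text{[(3) and Step 1]}\\
&\le&2\omega(v^*)+\Delta\,\omega(O')+(2\Delta+1+\beta/2)\beta B&\text{[(5), (6), }\omega=\delta+\rho]\\
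&\le&\Delta\,\omega(O)+3\Delta\beta B&[\Delta\ge2]\\
&\le&(1+6\beta)\,\Delta\,\omega(O)&[B<2\omega(O)].
\end{array}$$

Finally, $(1+6\beta)/(1-\beta)\le1+8\beta\le1+\epsilon$. Thus $\omega(Y)\le(1+\epsilon)\Delta\,\omega(O)\le2\Delta B$, and $Y$ is accepted. □

**Lemma 5.** *Algorithm **Summarize** uses $O(n(\Delta/\epsilon)^6\log^3K)$ words. Algorithm **Answer** takes time polynomial in $n,\Delta,1/\epsilon$ and $\log K$.*

**Proof.** Since $1/\gamma$ is an integer, in a run with $\lambda=\gamma B/2^i$ the payments, the residual weights and $\lambda S$ are all multiples of $\gamma/2^i$. So each stored number fits in $O(1)$ words. A run holds $O(n)$ such numbers and $O(Mn)$ edges of size at most $\Delta$, where $M=O((\Delta/\epsilon)^4\log K)$. Multiplying by the number of runs gives the first claim. Algorithm **Answer** calls **Cover** $O(n^2)$ times per run, each time on a stored instance. □

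Theorem 3.1 and Lemma 5 prove Theorem A.

**Corollary 1.** *For fixed $\epsilon>0$, and polynomially bounded integer weights and total length, weighted Partial Vertex Cover has a randomized one-pass $(2+\epsilon)$-approximation that stores $O(n\log^3n)$ words.*

## 4 The Ratio $\Delta$ Cannot Be Improved

The hard stream has a constant number of phases. Each phase contains edges in many *directions*. One direction per phase is special, and it is chosen only after the phase has ended. A set of about $n/\Delta$ vertices covers the edges in all directions that are never chosen. Few of the possible special edges actually appear, so the optimum handles them cheaply. The algorithm cannot remember which ones appeared, and guarding against them all takes nearly $n$ vertices.

The use of nearly orthogonal directions comes from Fischer et al. [12], and was brought to streaming in [14, 15]. Forcing a cover to pay for edges that are probably absent is also a known device; compare [9]. Here we link the phases through sums modulo $\Delta$, which yields the full factor for every $\Delta$.

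Fix $\Delta$ and $\epsilon$, and choose the constants

$$\alpha=\frac{\epsilon}{3\Delta^2},\qquad T=\lceil\Delta\ln(1/\alpha)\rceil,\qquad\xi=\frac{\alpha}{2T^2},\qquad\eta=\frac{\alpha}{20\,T^2\Delta^{\Delta T}}.$$

Note that $(1-1/\Delta)^T\le\alpha$. Let $D$ be a large integer and let $N=\lfloor e^{\xi^2D/4}\rfloor$. There are vectors $u_1,\dots,u_N\in\{-1,1\}^D$ with

$$|\langle u_j,u_{j'}\rangle|\le\xi D\qquad(j\ne j').$$

Indeed, by Hoeffding's inequality a random pair violates this with probability at most $2e^{-\xi^2D/2}$, and there are fewer than $N^2/2$ pairs.

Let $G=(\mathbb Z_{\Delta D})^D$ and $V=\mathbb Z_\Delta\times G$, so that $n=\Delta|G|$. Draw $J=(J_1,\dots,J_T)$ uniformly from $\{1,\dots,N\}^T$.

A *label* is a tuple $(t,j,x,a)$. It consists of a phase $t\in\{1,\dots,T\}$, a direction $j\in\{1,\dots,N\}$, a point $x\in G$, and a matrix $a=(a_{ir})$ with entries in $\{0,\dots,\Delta-1\}$, indexed by $i\in\mathbb Z_\Delta$ and $1\le r\le t$. The edge of this label is $\{v_i:i\in\mathbb Z_\Delta\}$, where

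$$v_i=\Big(\,i-\sum_{r<t}a_{ir},\ \ x+\sum_{r<t}a_{ir}u_{J_r}+a_{it}u_j\Big). \tag{7}$$

Each label is *present* with probability $\eta$, independently of the other labels and of $J$. For $t=1,\dots,T$, the stream lists the edges of the present labels of phase $t$, in a fixed order of the labels. Phase $t$ depends on $J$ only through $J_1,\dots,J_{t-1}$. There are $O(Nn)$ labels and $N=n^{o(1)}$, so for large $D$ the stream has at most $n^2$ edges.

A label is *special* if $j=J_t$.

**Lemma 6.** *For large $D$, with probability at least $9/10$, the stream has a cover of size at most $(1/\Delta+2\alpha)n$.*

**Proof.** The $J_t$ are distinct with probability at least $1-T^2/N\ge19/20$. At most $T^2|G|\Delta^{\Delta T}$ labels have their direction in $\{J_1,\dots,J_T\}$. By Markov's inequality, with probability at least $19/20$, at most $\alpha n$ of them are present. Assume both events, and take one vertex from each of these present edges.

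To cover the remaining edges, define

$$\Phi(c,x)=cD+\sum_{q=1}^T\langle x,u_{J_q}\rangle\ \in\mathbb Z_{\Delta D}.$$

Apply $\Phi$ to (7) for a label with $j\notin\{J_1,\dots,J_T\}$. For $r<t$, the term $a_{ir}\langle u_{J_r},u_{J_r}\rangle=a_{ir}D$ cancels the term $-a_{ir}D$ from the first coordinate. At most $T^2$ other terms involve $a$, and each has absolute value at most $\Delta\xi D$. With $h=\Delta T^2\xi D$ we obtain

$$\Phi(v_i)\equiv\Phi(0,x)+iD+z_i\pmod{\Delta D},\qquad|z_i|\le h.$$

For $\theta\in\mathbb Z_{\Delta D}$, let $O_\theta$ be the set of vertices $v$ such that $\Phi(v)-\theta$ is congruent to an integer in $[-h,D-1+h]$. For some $i$, the value $\Phi(0,x)+iD-\theta$ is congruent to an integer in $[0,D-1]$, and then $v_i\in O_\theta$. So every $O_\theta$ covers all the remaining edges. Averaging over $\theta$, one of these sets has size at most

$$\frac{D+2h}{\Delta D}\,n=\Big(\frac1\Delta+\alpha\Big)n.\qquad\square$$

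**Lemma 7.** *For every $J$, every set $U\subseteq V$ with $|U|\ge2\alpha n$ contains the edges of at least $k=\alpha|G|/\Delta^T$ special labels, present or not.*

**Proof.** Let $\Gamma=\mathbb Z_\Delta\times\{0,\dots,\Delta-1\}^T$. For $x\in G$ put

$$U_x=\Big\{(c,b_1,\dots,b_T)\in\Gamma:\ \Big(c,\ x+\sum_rb_ru_{J_r}\Big)\in U\Big\}.$$

The average of $|U_x|/|\Gamma|$ over $x$ is $|U|/n\ge2\alpha$. Hence $|U_x|>\alpha|\Gamma|$ for at least $\alpha|G|$ points $x$. Fix such a point.

Describe an element of $\Gamma$ by its partial sums $\pi_t=c+b_1+\dots+b_t\bmod\Delta$, for $0\le t\le T$. This is a bijection from $\Gamma$ to $\mathbb Z_\Delta^{T+1}$. We claim that, for some $t\ge1$, the set $U_x$ has $\Delta$ elements that agree on $\pi_t,\dots,\pi_T$ and take all $\Delta$ values of $\pi_{t-1}$.

Suppose not, and count the elements of $U_x$ by choosing $\pi_T,\pi_{T-1},\dots,\pi_0$ in this order. Every choice after the first has at most $\Delta-1$ options. Then $|U_x|\le\Delta(\Delta-1)^T\le\alpha|\Gamma|$, a contradiction.

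The $\Delta$ elements given by the claim share $b_{t+1},\dots,b_T$. Let $a_{i1},\dots,a_{it}$ be the coordinates $b_1,\dots,b_t$ of the element with $\pi_{t-1}=i$. Its coordinate $c$ equals $i-\sum_{r<t}a_{ir}$. By (7), the corresponding vertices of $U$ form the edge of the special label

$$\Big(t,\ J_t,\ x+\sum_{r>t}b_ru_{J_r},\ a\Big).$$

This label and $b_{t+1},\dots,b_T$ together determine $x$. So each label is obtained from at most $\Delta^T$ points $x$, and the lemma follows. □

Let $X_{t,j}$ be the vector of presence bits of phase $t$ and direction $j$, and let $X_t=(X_{t,1},\dots,X_{t,N})$. Put $R_t=X_{t,J_t}$ and $R=(R_1,\dots,R_T)$. Thus $R$ records which special labels are present. Its bits are independent of each other and of $J$, and each equals 1 with probability $\eta$. We write $I(\cdot\,;\cdot)$ for mutual information in bits.

**Lemma 8.** *Consider a deterministic one-pass algorithm with $s$ bits of memory. Let $\Pi_t$ be its state after phase $t$, and let $\Pi=(\Pi_1,\dots,\Pi_T)$. Then $I(R\,;J,\Pi)\le Ts/N$.*

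**Proof.** The state $\Pi_t$ is a function of $\Pi_{t-1}$, $J_{<t}$ and $X_t$. We use three consequences of the construction.

(i) $X_t$ is independent of $(J,\Pi_{<t},(R_r)_{r\ne t})$. So, given $(J,\Pi_{<t})$, the pair $(R_t,\Pi_t)$ is independent of $(R_r)_{r\ne t}$.

(ii) $(J_t,\dots,J_T)$ is uniform and independent of $(X_t,J_{<t},\Pi_{\le t})$.

(iii) Given $(J_{<t},\Pi_{<t})$, the vectors $X_{t,1},\dots,X_{t,N}$ are independent.

Therefore

$$\begin{array}{rcll}
I(R\,;J,\Pi)&=&\sum_tI(R\,;\Pi_t\mid J,\Pi_{<t})&\text{[chain rule, }I(R;J)=0]\\
&=&\sum_tI(R_t\,;\Pi_t\mid J,\Pi_{<t})&\text{[by (i)]}\\
&=&\sum_t\frac1N\sum_jI(X_{t,j}\,;\Pi_t\mid J_{<t},\Pi_{<t})&\text{[by (ii)]}\\
&\le&\sum_t\frac1N\,I(X_t\,;\Pi_t\mid J_{<t},\Pi_{<t})&\text{[by (iii)]}\\
&\le&Ts/N&[\Pi_t\text{ has }s\text{ bits]}.
\end{array}$$

□

**Proof of Theorem B.** Suppose that the algorithm uses $s$ bits. By averaging, fix the random bits that it uses in each phase and for its output, so that it is correct with probability at least $2/3$ on our random stream. Let $U$ be the complement of its output. This set is a function of $\Pi_T$.

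Let $\mathcal E$ be the event that $|U|\ge2\alpha n$ and no present special label has its edge inside $U$. This event is determined by $(R,J,\Pi)$.

With probability at least $2/3-1/10>1/2$, the algorithm is correct and the conclusion of Lemma 6 holds. Its output is then a cover of size at most

$$(\Delta-\epsilon)\Big(\frac1\Delta+2\alpha\Big)n\le\Big(1-\frac\epsilon\Delta+2\Delta\alpha\Big)n=(1-\Delta\alpha)n\le(1-2\alpha)n.$$

Hence $\mathcal P(\mathcal E)\ge1/2$, where $\mathcal P$ is the joint distribution of $(R,J,\Pi)$.

Let $\mathcal Q$ be the product of the distribution of $R$ and the distribution of $(J,\Pi)$. By Lemma 7,

$$\mathcal Q(\mathcal E)\le(1-\eta)^k\le2^{-\eta k}.$$

The relative entropy of $\mathcal P$ with respect to $\mathcal Q$ equals $I(R\,;J,\Pi)$. The data-processing inequality, applied to the indicator of $\mathcal E$, and Lemma 8 now give

$$\frac{Ts}N\ \ge\ I(R\,;J,\Pi)\ \ge\ \mathcal P(\mathcal E)\log_2\frac1{\mathcal Q(\mathcal E)}-1\ \ge\ \frac{\eta k}2-1.$$

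Here $T$ and $\eta$ are constants and $k=\Omega(n)$, so $s=\Omega(Nn)$. From $n=\Delta(\Delta D)^D$ we get $D=\Theta(\log n/\log\log n)$, and hence $N=n^{\Omega(1/\log\log n)}$.

This proves the bound when $n$ has the form $\Delta(\Delta D)^D$. Consecutive numbers of this form differ by a factor $O(\log n)$. Adding isolated vertices therefore extends the bound to all large $n$. □

**Corollary 2.** *Fix $\Delta\ge1$ and $c\ge2$, and let $W=L=n^c$. In the model of Section 1.1, consider randomized one-pass algorithms for partial cover that use $n\,\mathrm{polylog}\,n$ bits and succeed with probability at least $2/3$. The infimum of their constant approximation ratios is exactly $\Delta$, whether or not they are required to run in polynomial time.*
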